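\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RD}{\mathcal{R}_{\mathcal{D}}}
\newcommand{\RS}{\mathcal{R}_{\mathcal{S}}}
\newcommand{\pn}[1]{\lVert #1\rVert_{\mathcal{P}}}
\newcommand{\bn}[1]{\lVert #1\rVert_{\mathcal{B}}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\conv}{conv}
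\DeclareMathOperator{\Poly}{Poly}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the A Priori Estimate for Residual Networks\\
in Continuous-time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Zhou, Wen and Luo proved an \emph{a priori} bound, free of the curse of
dimensionality, on the Bellman optimal loss of a regularized residual network.
We give a short proof of their theorem. For the approximation error, we solve the
Bellman equation with zero time step exactly for an approximate reward, so that no
error has to be followed through the maximum over actions. For the generalization
gap, we rescale the network and the reward together, so that one concentration
inequality covers networks of every norm. The proof applies to the original
architecture, penalty and regularization constant, and it improves each term of
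the original explicit bound. It also allows a purely quadratic penalty. An example
shows that, for the original penalty, a logarithmic dependence on the discount
factor is necessary. This dependence is present in the explicit form of the
original bound but is not displayed in its abbreviated form.
\end{abstract}

\textbf{Keywords:} \emph{A priori} Estimates, Bellman Optimal Loss, Residual
Network, Weighted Path Norm, Positive Homogeneity.

\section{Introduction}

Deep reinforcement learning is usually applied to a continuous-time control problem
by choosing a time step $\Delta t$ and fitting a neural network to the Bellman
optimal equation of the discretized system. The mean squared residual of this
equation, called the Bellman optimal loss, measures the quality of the fit. An
\emph{a priori} estimate bounds this loss using only the data of the problem,
without reference to the trained parameters. Yin, Zhou, Wen and
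Luo~\cite[Theorem 3.2]{yin} obtained such an estimate for residual networks with
path norm regularization and rewards in the Barron space. For width proportional
to $m$ and sample size $n$, their bound has order $1/m+(\Delta t)^2+1/\sqrt n$, and
the networks are neither truncated nor assumed to be bounded.

Three steps account for most of the length of their proof. First, they approximate
the solution of the equation with $\Delta t=0$. This solution contains a maximum
over actions, so the error, the size and the norm of a network are carried through
an induction on a binary tree. The resulting supervised error is then converted
twice to reach the Bellman optimal loss. Second, another induction on the tree
embeds maxima of networks in a larger class of networks, in order to bound their
Rademacher complexity. Third, the unbounded class is exhausted by a sequence of
norm balls, and a union bound is taken over this sequence.

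In this work, we show that all three steps can be omitted. The main observation is
that the approximating network only needs a small Bellman residual. Its distance to
a solution never has to be estimated. We therefore approximate the reward first,
and then form the maximum exactly. In the residual, the two maxima cancel up to the
motion of the state in one time step.

\subsection{Contribution}

The simplification has three parts.
\textbf{1) An Exact Formula for the Residual:} The identity~\eqref{eq:identity}
replaces the propagation of errors along the tree and both changes of loss function.
\textbf{2) One Residual Block for the Maximum:} The update
$z\mapsto z+\sigma(z'-z)=\max\{z,z'\}$ is already a residual block. Applied with
cyclic shifts, it gives the whole approximating network at once, and no lemmas on
combining or deepening networks are needed.
\textbf{3) One Concentration Inequality:} The Bellman residual is positively
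homogeneous in the pair formed by the network and the reward. It is thus enough to
treat a single bounded class, whose complexity follows from scalar contraction.

As a result, the twelve intermediate statements in Sections 3 and 4 of~\cite{yin}
are replaced by two, Theorems~\ref{thm:approx} and~\ref{thm:post}. We also include
proofs of the two estimates that~\cite{yin} imports from~\cite{emw}, so the only
results used without proof are textbook facts on Rademacher complexity.

\subsection{Related works}

The closest work is~\cite{yin}, and we know of no other proof of its main theorem.
From it we take the setting, the formula $r+\frac{\gamma}{1-\gamma}\max_a r$ for the
solution with zero time step, the use of pairwise maxima in logarithmic depth, and
the use of a Lipschitz bound to pass to a positive time step. Earlier, Long
\emph{et al.}~\cite{long} analyzed fitted Q-iteration with explicitly regularized
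two-layer networks. Duan \emph{et al.}~\cite{duan} bounded the Bellman error over
bounded function classes in terms of Rademacher complexities, using contraction
inequalities.

Our other tools come from supervised learning and parallel computation. The
weighted path norm, its complexity bound, and the comparison of the regularized
minimizer with an approximating network are taken from E \emph{et al.}~\cite{emw}.
Approximation by sampling neurons goes back to Maurey and Barron~\cite{barron}. The
bound on the complexity of a maximum is standard in multi-class
classification~\cite[Lemma 9.1]{mohri}. Taheri \emph{et al.}~\cite{taheri} used
homogeneity to reduce regularized network regression to a unit ball, and we apply
the same idea to the Bellman residual. ReLU networks of logarithmic depth for the
maximum appear in Arora \emph{et al.}~\cite{arora}. The cyclic schedule that we use
is recursive doubling, as in the dissemination algorithm of Hensgen
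\emph{et al.}~\cite{hensgen}.

\section{Preliminaries}

\subsection{Continuous-time reinforcement learning and discretization}

Let $S\subseteq[0,1]^d$ be a compact state space, $A$ a finite action space,
$r:S\times A\to\R$ a reward, and $\gamma\in(0,1)$ a discount factor. We write
\[
K=|A|,\qquad \alpha=\lceil\log_2K\rceil,\qquad \beta=\frac{\gamma}{1-\gamma},
\qquad r_a=r(\cdot,a).
\]
Holding the action $a$ for time $t$ moves the state $s$ to $\tilde g(s,a,t)\in S$.
We fix a time step $\Delta t\ge0$ and put $s'=\tilde g(s,a,\Delta t)$.

\begin{assum}[bounded speed]\label{as:speed}
There is a constant $C_T$ such that $\|s'-s\|_\infty\le C_T\Delta t$ for all
$(s,a)\in S\times A$.
\end{assum}

In~\cite{yin}, $\tilde g$ is a semi-group with $\tilde g(s,a,0)=s$ that is
$C_T$-Lipschitz in $t$ for the norm $\|\cdot\|_\infty$. This implies
Assumption~\ref{as:speed}.

\subsection{Residual network and Barron space}

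Let $\sigma(t)=\max\{t,0\}$, applied entrywise. A \textbf{residual network} of
\textbf{size} $(d,N,D,L)$ is a function
\begin{equation}\label{eq:net}
f(s,\theta)=u^\top h^{[L]},\qquad h^{[0]}=Vs,\qquad
h^{[l]}=h^{[l-1]}+U^{[l]}\sigma(W^{[l]}h^{[l-1]})\quad(1\le l\le L),
\end{equation}
where $\theta$ collects $u\in\R^D$, $V\in\R^{D\times d}$, $W^{[l]}\in\R^{N\times D}$
and $U^{[l]}\in\R^{D\times N}$.

\begin{defi}[weighted path norm]
With entrywise absolute values and $\mathbf 1=(1,\dots,1)^\top$, let
\begin{equation}\label{eq:weight}
\pn{\theta}=|u|^\top p^{[L]},\qquad p^{[0]}=|V|\mathbf 1,\qquad
p^{[l]}=p^{[l-1]}+3|U^{[l]}||W^{[l]}|p^{[l-1]}.
\end{equation}
We call the entries of $p^{[l]}$ the \textbf{path weights} of the coordinates of
$h^{[l]}$. For a family $\Theta=\{\theta(a)\}_{a\in A}$, let
$\pn{\Theta}=\sum_a\pn{\theta(a)}$.
\end{defi}

This is the norm of~\cite{emw,yin}, with the matrix product written as a recursion.
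Padding with zeros increases $N$, $D$ or $L$ and changes neither the function nor
the norm. Comparing~\eqref{eq:net} with~\eqref{eq:weight} gives
$|h^{[l]}|\le p^{[l]}$ on $S$ for every $l$, and hence
\begin{equation}\label{eq:sup}
|f(s,\theta)|\le\pn{\theta}\qquad(s\in S).
\end{equation}

\begin{defi}[Barron norm]
For $g:S\to\R$, let $\bn g=\inf_\rho(\E_{(u,w)\sim\rho}\,u^2\|w\|_1^2)^{1/2}$. The
infimum is over the probability distributions $\rho$ on $\R\times\R^d$ with
$g(s)=\E_\rho\,u\sigma(w\cdot s)$ for all $s\in S$.\footnote{The definition
in~\cite{yin} prints $|u|$ in place of $u^2$. This is a misprint, since the
substitution $(u,w)\mapsto(u/t,tw)$ with $t\to0$ would then make every finite norm
zero. The coefficient is squared in~\cite{emw}, whose approximation theorem is used
in~\cite{yin}.} For the reward, let $\bn r=(\sum_a\bn{r_a}^2)^{1/2}$.
\end{defi}

Since $|\sigma(w\cdot s)|\le\|w\|_1$ on $S$, we have $|g|\le\bn g$, and so
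$|r|\le\bn r$.

\subsection{Rademacher complexity}

For points $\zeta_1,\dots,\zeta_n$ and a class $\cF$ of real functions, let
$\Rad(\cF)=\frac1n\E_\tau\sup_{f\in\cF}\sum_i\tau_if(\zeta_i)$, where the $\tau_i$
are independent uniform signs. The definition gives
\[
\Rad(\cF+\cG)=\Rad(\cF)+\Rad(\cG),\qquad \Rad(c\cF)=|c|\Rad(\cF),\qquad
\Rad(\conv\cF)=\Rad(\cF).
\]
We set $\kappa=\sqrt{2\ln(2d)/n}$ and recall the following facts.

\begin{lem}[contraction and linear functions {\cite[Lemmas 26.9 and 26.11]{ssbd}}]
\label{lem:textbook}
If $\psi_1,\dots,\psi_n$ are $C$-Lipschitz, then
$\frac1n\E_\tau\sup_{f\in\cF}\sum_i\tau_i\psi_i(f(\zeta_i))\le C\Rad(\cF)$.
On any $n$ points of $[0,1]^d$, the class $\{s\mapsto w\cdot s:\|w\|_1\le1\}$ has
complexity at most $\kappa$.
\end{lem}

\begin{thm}[uniform deviation {\cite[Theorem 3.3]{mohri}}]\label{thm:textbook}
Let the functions in $\cF$ take values in $[0,b]$, and let $\zeta_1,\dots,\zeta_n$
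be i.i.d. With probability at least $1-\delta$,
\[
\sup_{f\in\cF}\Bigl|\E f-\frac1n\sum_{i=1}^nf(\zeta_i)\Bigr|
\le2\,\E\Rad(\cF)+b\sqrt{\frac{\ln(2/\delta)}{2n}}.
\]
\end{thm}

This two-sided form is the cited theorem applied to $\cF/b$ and to $1-\cF/b$.

\subsection{Bellman optimal loss minimization}

The \textbf{Bellman residual} of $\Theta$ is
\[
e_\Theta(s,a)=f(s,\theta(a))-\gamma\max_{b\in A}f(s',\theta(b))-r(s,a).
\]
Let $\cD$ and $\mathcal U$ be the uniform distributions on $S$ and $A$, and let
$(s_i,a_i)_{i=1}^n$ be an i.i.d.\ sample from $\cD\times\mathcal U$. The
\textbf{Bellman optimal loss}, the \textbf{empirical loss} and the
\textbf{regularized loss} with penalty $\Lambda$ are
\[
\RD(\Theta)=\frac12\E_{s\sim\cD,\,a\sim\mathcal U}\,e_\Theta(s,a)^2,\qquad
\RS(\Theta)=\frac1{2n}\sum_{i=1}^ne_\Theta(s_i,a_i)^2,\qquad
\cJ(\Theta)=\RS(\Theta)+\frac{\lambda}{\sqrt n}\Lambda(\pn\Theta).
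\]

\section{Main results}

\subsection{Main theorem}

\begin{assum}[Barron reward]\label{as:barron}
The norm $B=\bn r$ is finite.
\end{assum}

Given an integer $m\ge1$ and $\delta\in(0,1)$, we consider networks of any fixed
size $(d,N,D,L)$ with
\begin{equation}\label{eq:size}
N\ge Km,\qquad D\ge d+2K,\qquad L\ge\alpha+1,
\end{equation}
and we put
\[
M=\frac{21K^{7/2}B}{1-\gamma},\qquad
\lambda_0=42K\sqrt{2\ln(2d)}+4\sqrt{\ln(2/\delta)}.
\]

\begin{thm}[\emph{a priori} estimate for the Bellman optimal loss]\label{thm:main}
Let Assumptions~\ref{as:speed} and~\ref{as:barron} and condition~\eqref{eq:size}
hold. Let $\Lambda$ be nondecreasing with $\Lambda(t)\ge t^2$ for $t\ge0$, and let
$\lambda\ge\lambda_0$. With probability at least $1-\delta$, every minimizer
$\hat\Theta$ of $\cJ$ satisfies
\begin{equation}\label{eq:main}
\RD(\hat\Theta)\le\Bigl(\frac1{Km}+\frac{\gamma^2C_T^2(\Delta t)^2}{(1-\gamma)^2}
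\Bigr)B^2+\frac{3\lambda}{\sqrt n}\Lambda(M).
\end{equation}
\end{thm}

\begin{remark}[the theorem of Yin, Zhou, Wen and Luo]\label{rem:recover}
Theorem 3.2 of~\cite{yin} concerns the size $(d,(6^\alpha+1)m,D_0,\alpha+1)$, where
the construction there gives $D_0\ge6^\alpha(d+1)+d$, and the choices
\[
\Lambda(t)=t^2\ln(4(t+1)),\qquad \lambda>72K^3\sqrt{2\ln(2d)}+9\ln(K/\delta)+18.
\]
These satisfy our hypotheses, because $6^\alpha\ge K$, $\ln4>1$ and
$4\sqrt{\ln(2/\delta)}\le4+2\ln(1/\delta)$. The last term of~\eqref{eq:main} is then
\[
\frac{1323\,\lambda K^7B^2}{(1-\gamma)^2\sqrt n}\ln(4(M+1)).
\]
The explicit form of their bound, stated in~\cite[Section 4.3]{yin}, is
\begin{align*}
\RD(\hat\Theta)&\le\frac{B^2}{(1-\gamma)^2}
\Bigl(\frac{256K^5}{m}+576\gamma^2C_T^2(\Delta t)^2K^7\Bigr)\\
&\quad+\frac{(576B^2+2)K^7(\lambda+1)}{(1-\gamma)^2\sqrt n}
\Bigl(72K^3\sqrt{2\ln(2d)}+9\ln\bigl(4(\tfrac87M+1)\bigr)+9\ln(K/\delta)\Bigr).
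\end{align*}
It follows from~\eqref{eq:main} term by term, since $1323\le9\cdot576$. Moreover,
$\ln(4(M+1))\le(B+1)\ln\frac{84K^{7/2}}{1-\gamma}$, so~\eqref{eq:main} also gives
the abbreviated form in which their theorem is displayed:
\begin{equation}\label{eq:poly}
\RD(\hat\Theta)\le\frac{\Poly(K)}{(1-\gamma)^2}\Bigl(\frac1m+(\Delta t)^2\Bigr)B^2
+\frac{(\lambda+1)\Poly(K,\ln d,|\ln\delta|)}{(1-\gamma)^2\sqrt n}B^2(B+1).
\end{equation}
As in their explicit bound, the coefficients of the first polynomial involve
$C_T^2$, and those of the second involve $\ln\frac1{1-\gamma}$.
\end{remark}

One might read~\eqref{eq:poly} as saying that the coefficients do not depend on
$\gamma$. For the penalty of~\cite{yin} that reading is false, as the next
proposition shows on taking $m=n$ and $\Delta t=1/n$. The proposition plays no part
in the proof of Theorem~\ref{thm:main}.

\begin{prop}[necessity of the logarithm]\label{prop:log}
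Fix $K\ge1$, $\lambda>0$ and $\Lambda(t)=t^2\ln(4(t+1))$. Let $S=[0,1]$, $r(s,a)=s$
and $\tilde g(s,a,t)=s$, so that $B=\sqrt K$. There are discount factors
$\gamma_n\to1$ with
\[
\frac{1}{(1-\gamma_n)^2\sqrt n}\,\ln\frac1{1-\gamma_n}\longrightarrow\frac4\lambda
\]
such that, for all large $n$ and every network size, time step and sample, $\cJ$
has a minimizer and every minimizer satisfies $\RD(\hat\Theta)\ge1/(24K)$.
\end{prop}

\begin{remark}[quadratic penalty]
The logarithm comes from the penalty. Theorem~\ref{thm:main} allows
$\Lambda(t)=t^2$, and with this choice~\eqref{eq:poly} holds with coefficients
independent of $\gamma$ and without the factor $B+1$.
\end{remark}

\subsection{Proof sketch}

The proof compares $\hat\Theta$ with one explicit family of networks. Given any
functions $q_a:S\to\R$, put
\begin{equation}\label{eq:ansatz}
v=\max_{b\in A}q_b,\qquad f_a=q_a+\beta v.
\end{equation}
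Then $\gamma\max_bf_b=\gamma(1+\beta)v=\beta v$, so the Bellman residual of
$\{f_a\}$ is exactly
\begin{equation}\label{eq:identity}
f_a(s)-\gamma\max_{b\in A}f_b(s')-r_a(s)
=\bigl(q_a(s)-r_a(s)\bigr)+\beta\bigl(v(s)-v(s')\bigr).
\end{equation}
Taking for $q_a$ a two-layer approximation of $r_a$ gives the first estimate.

\begin{thm}[approximation error]\label{thm:approx}
Under Assumptions~\ref{as:speed} and~\ref{as:barron}, for each size
satisfying~\eqref{eq:size} there is $\tilde\Theta$ with
\[
\pn{\tilde\Theta}\le M,\qquad
\RD(\tilde\Theta)\le\Bigl(\frac1{Km}+\beta^2C_T^2(\Delta t)^2\Bigr)B^2.
\]
\end{thm}

Next, dividing $e_\Theta$ by a number larger than both $\pn\Theta$ and $B$ puts it
in a fixed bounded class. One application of Theorem~\ref{thm:textbook} then gives
the second estimate.

\begin{thm}[\emph{a posteriori} estimate]\label{thm:post}
Under Assumption~\ref{as:barron}, with probability at least $1-\delta$, all $\Theta$
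of the given size satisfy
\[
|\RD(\Theta)-\RS(\Theta)|\le\frac{\lambda_0}{\sqrt n}\bigl(\pn\Theta^2+B^2\bigr).
\]
\end{thm}

The penalty absorbs the term $\pn\Theta^2$, and Theorem~\ref{thm:main} follows from
$\cJ(\hat\Theta)\le\cJ(\tilde\Theta)$.

\section{Proof of Theorems}

\subsection{Lemmas for Barron functions and residual networks}

Both lemmas are known, and versions of them are quoted in~\cite{yin}
from~\cite{emw}. The first proof is Maurey's sampling argument, and the second
condenses the argument of~\cite{emw}.

\begin{lem}[two-layer approximation]\label{lem:maurey}
If $\bn g<\infty$, there is $q(s)=\sum_{j=1}^mc_j\sigma(w_j\cdot s)$ with
$\|w_j\|_1=1$, $\sum_j|c_j|\le\bn g$ and $\E_{\cD}(q-g)^2\le\bn g^2/m$.
\end{lem}

\begin{proof}
We may assume $g\ne0$. Let $\rho$ represent $g$, and put
$\nu=\E_\rho|u|\|w\|_1\le(\E_\rho u^2\|w\|_1^2)^{1/2}$. Draw $(u,w)$ with density
$|u|\|w\|_1/\nu$ relative to $\rho$. The random function
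$\nu\sgn(u)\sigma(w\cdot s/\|w\|_1)$ has mean $g(s)$ and is bounded by $\nu$. The
average of $m$ independent copies therefore has expected squared error at most
$\nu^2/m$, and some outcome satisfies the claim with $\nu$ in place of $\bn g$. Now
let $\rho$ run through a minimizing sequence for $\bn g$, and take a convergent
subsequence of the bounded parameters $(c_j,w_j)_{j\le m}$.
\end{proof}

Let $\cN_L$ be the class of residual networks of depth $L$ and arbitrary widths
with $\pn\theta\le1$.

\begin{lem}[complexity of the unit ball]\label{lem:ball}
On any $n$ points of $S$, we have $\Rad(\cN_L)\le3\kappa$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:textbook} gives $\Rad(\cN_0)\le\kappa$. For $L\ge1$, summing the
recursions~\eqref{eq:net} and~\eqref{eq:weight} over $l$ gives
\[
f(s,\theta)=u^\top Vs+\sum_jc_j\sigma(f(s,\theta_j)),\qquad
\|V^\top u\|_1+3\sum_j|c_j|\pn{\theta_j}\le\pn\theta.
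\]
Here $j$ runs over all neurons. For a neuron in block $l$, the number $c_j$ is its
entry of $u^\top U^{[l]}$, and $f(\cdot,\theta_j)$ is its entry of
$W^{[l]}h^{[l-1]}$, which is a network of depth $l-1$. Since $\sigma$ is positively
homogeneous and $0\in\cN_{L-1}$, it follows that
\[
\cN_L\subseteq\cN_0+\tfrac13\conv(\sigma\circ\cN_{L-1}-\sigma\circ\cN_{L-1}).
\]
By contraction, $\Rad(\cN_L)\le\kappa+\frac23\Rad(\cN_{L-1})$, and the claim
follows by induction.
\end{proof}

\subsection{Approximation error for the Bellman optimal loss}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $q_a$ be the approximation of $r_a$ from Lemma~\ref{lem:maurey}, and define $v$
and $f_a$ by~\eqref{eq:ansatz}.

\textbf{The network.} Identify $A$ with $\mathbb Z/K\mathbb Z$. The hidden state is
$h=(x,y,z)\in\R^d\times\R^A\times\R^A$, and it starts at $(s,0,0)$. The first block
uses $Km$ neurons to add $q_a(x)$ to both $y_a$ and $z_a$, for every $a$. Then, for
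$k=0,\dots,\alpha-1$, a block with $K$ neurons performs the simultaneous updates
\begin{equation}\label{eq:double}
z_a\leftarrow z_a+\sigma(z_{a+2^k}-z_a)=\max\{z_a,z_{a+2^k}\}\qquad(a\in A).
\end{equation}
After $k$ of these blocks, $z_a=\max_{0\le j<2^k}q_{a+j}(s)$. Since $2^\alpha\ge K$,
every $z_a$ ends at $v(s)$, and the output $y_a+\beta z_a$ equals $f_a(s)$. This
defines $\tilde\theta(a)$ of size $(d,Km,d+2K,\alpha+1)$, which we pad with zeros.

\textbf{The norm.} After the first block, $y_a$ and $z_a$ have path weight at most
$3\bn{r_a}$. If $p_a$ denotes the path weight of $z_a$, then~\eqref{eq:double}
replaces $p_a$ by $4p_a+3p_{a+2^k}$, and so multiplies $\sum_ap_a$ by $7$. Using
$7^\alpha\le7\cdot8^{\alpha-1}\le7K^3$ for $\alpha\ge1$, and $7^0\le7K^3$, we get
\[
\pn{\tilde\Theta}\le3(1+7^\alpha\beta)\sum_a\bn{r_a}
\le\frac{3\cdot7^\alpha}{1-\gamma}\sqrt K\,B\le M.
\]

\textbf{The loss.} Each $q_a$ is $B$-Lipschitz for $\|\cdot\|_\infty$, and hence so
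is $v$. By~\eqref{eq:identity} and Assumption~\ref{as:speed},
\[
\RD(\tilde\Theta)\le\frac1K\sum_a\E_{\cD}(q_a-r_a)^2+(\beta BC_T\Delta t)^2
\le\frac{B^2}{Km}+(\beta BC_T\Delta t)^2.\qedhere
\]
\end{proof}

\subsection{\emph{A priori} generalization error for the Bellman optimal loss}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Let $\cE$ be the class of functions
\[
(s,a)\mapsto\sum_{b\in A}\mathbf 1_{\{a=b\}}g_b(s)-\gamma\max_{b\in A}g_b(s')
-t\,r(s,a),\qquad g_b\in\cN_L,\quad t\ge0,\quad\sup|tr|\le1.
\]
We bound the complexity of each of the three terms on an arbitrary sample. By
contraction and Lemma~\ref{lem:ball}, the first contributes at most $3K\kappa$. For
the second, contraction and the formula $\max\{f,g\}=\frac12(f+g+|f-g|)$ give
\[
\Rad\bigl(\{\max\{f,g\}:f\in\cF,\ g\in\cG\}\bigr)\le\Rad(\cF)+\Rad(\cG).
\]
So Lemma~\ref{lem:ball} at the points $s_i'$ bounds its contribution by $3K\kappa$.
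The third term ranges over a segment from $0$ to a function bounded by $1$, and by
Cauchy--Schwarz it contributes at most $n^{-1/2}\le\kappa$. Thus
$\Rad(\cE)\le7K\kappa$.

By~\eqref{eq:sup}, the functions in $\cE$ take values in $[-3,3]$. On this interval
$e\mapsto e^2/2$ is $3$-Lipschitz, with values in $[0,9/2]$. Contraction and
Theorem~\ref{thm:textbook} show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\sup_{e\in\cE}\Bigl|\frac12\E e^2-\frac1{2n}\sum_{i=1}^ne(s_i,a_i)^2\Bigr|
\le42K\kappa+\frac92\sqrt{\frac{\ln(2/\delta)}{2n}}\le\frac{\lambda_0}{\sqrt n}.
\end{equation}

Now take any $\Theta$ and any $T>\max\{\pn\Theta,B\}$. Dividing the output vector by
$T$ shows that $f(\cdot,\theta(b))/T\in\cN_L$ for every $b$. Also $|r|/T\le1$. Hence
$e_\Theta/T\in\cE$, and~\eqref{eq:event} gives
$|\RD(\Theta)-\RS(\Theta)|\le\lambda_0T^2/\sqrt n$. Letting $T$ decrease to
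$\max\{\pn\Theta,B\}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon=\lambda/\sqrt n$. On the event of Theorem~\ref{thm:post}, every
$\Theta$ satisfies
$|\RD(\Theta)-\RS(\Theta)|\le\varepsilon\Lambda(\pn\Theta)+\varepsilon B^2$. With
$\tilde\Theta$ from Theorem~\ref{thm:approx}, we obtain
\[
\RD(\hat\Theta)\le\cJ(\hat\Theta)+\varepsilon B^2
\le\cJ(\tilde\Theta)+\varepsilon B^2
\le\RD(\tilde\Theta)+2\varepsilon\Lambda(M)+2\varepsilon B^2.
\]
Since $2B^2\le M^2\le\Lambda(M)$, this proves~\eqref{eq:main}.
\end{proof}

\subsection{Dependence on the discount factor}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
A network~\eqref{eq:net} is positively homogeneous in $s$, so $f(s,\theta(a))=c_as$
on $[0,1]$. By~\eqref{eq:sup}, $\sum_a|c_a|\le\pn\Theta$, and for any prescribed
slopes equality is attained by linear networks. Minimizing $\cJ$ therefore amounts
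to minimizing a continuous coercive function of $(c_a)\in\R^A$, and a minimizer
exists.

Define $T_n$ by $\Lambda(T_n)=\sqrt n/\lambda$, so that $T_n\to\infty$, and for
large $n$ let $\gamma_n=1-1/(2T_n)$. Then
\[
\frac{1}{(1-\gamma_n)^2\sqrt n}\,\ln\frac1{1-\gamma_n}
=\frac{4\ln(2T_n)}{\lambda\ln(4(T_n+1))}\longrightarrow\frac4\lambda.
\]
A minimizer satisfies $\cJ(\hat\Theta)\le\cJ(0)\le1/2$, which forces
$\pn{\hat\Theta}\le T_n$. Its largest slope $c$ thus obeys $(1-\gamma_n)c\le1/2$. At
an action with this slope, the residual is $((1-\gamma_n)c-1)s\le-s/2$. Hence
$\RD(\hat\Theta)\ge\frac1{2K}\int_0^1\frac{s^2}4\,ds=\frac1{24K}$.
\end{proof}

\section{Conclusion}

The \emph{a priori} estimate of~\cite{yin} follows from two elementary properties
of the maximum over actions. It commutes with adding a common function of the state,
which gives the exact residual~\eqref{eq:identity}. It also commutes with positive
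scaling, which reduces the generalization gap to one bounded class. The proof uses
neither the semi-group law nor the uniformity of the state distribution, and the
required width and regularization constant grow only linearly with $|A|$. We have
not tried to optimize the power of $|A|$ in the sampling term. Like the original
theorem, the result concerns global minimizers and deterministic transitions.

\begin{thebibliography}{99}

\bibitem{yin}
S.~Yin, Q.~Zhou, F.~Wen, and T.~Luo.
A priori estimates for deep residual network in continuous-time reinforcement
learning. arXiv:2402.16899, 2024.

\bibitem{emw}
W.~E, C.~Ma, and Q.~Wang.
Rademacher complexity and the generalization error of residual networks.
\emph{Communications in Mathematical Sciences}, 18(6):1755--1774, 2020.
Preprint: A priori estimates of the population risk for residual networks,
arXiv:1903.02154.

\bibitem{long}
J.~Long, J.~Han, and W.~E.
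An $L^2$ analysis of reinforcement learning in high dimensions with kernel and
neural network approximation.
\emph{CSIAM Transactions on Applied Mathematics}, 3(2):191--220, 2022.

\bibitem{duan}
Y.~Duan, C.~Jin, and Z.~Li.
Risk bounds and Rademacher complexity in batch reinforcement learning.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2103.13883.

\bibitem{barron}
A.~R. Barron.
Universal approximation bounds for superpositions of a sigmoidal function.
\emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem{mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{taheri}
M.~Taheri, F.~Xie, and J.~Lederer.
Statistical guarantees for regularized neural networks.
\emph{Neural Networks}, 142:148--161, 2021. arXiv:2006.00294.

\bibitem{arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee.
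Understanding deep neural networks with rectified linear units.
In \emph{International Conference on Learning Representations}, 2018.

\bibitem{hensgen}
D.~Hensgen, R.~Finkel, and U.~Manber.
Two algorithms for barrier synchronization.
\emph{International Journal of Parallel Programming}, 17(1):1--17, 1988.

\bibitem{ssbd}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
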